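\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\He}{\operatorname{He}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Nb}{\mathcal{N}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of a Controller Design Theorem for Large-scale Systems under Round-Robin Communication Protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Yu and Xiong that certain linear matrix inequalities (LMIs) yield exponential stability and a prescribed $\mathcal{L}_2$-gain for a linear large-scale system under Round-Robin communication. One substitution removes the time-delay terms from the LMIs, and one completed square handles the sampling. The proof applies to a one-parameter family of LMIs containing the original ones. Like the original argument, it uses symmetry of the neighbor relation. We also show that the original LMIs, as printed in the arXiv version, are infeasible for all neighbor sets, so that the printed statement holds without symmetry as well. An example shows that another member of the family is feasible for an unstable plant.
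\end{abstract}

\section{Introduction}
In distributed control of a large-scale system, each sub-controller combines its own state with states received from its neighbors. Under Round-Robin communication protocol, it polls one neighbor at a time and holds the received value until that neighbor's next turn. Yu and Xiong \cite[Theorem 2]{YX} gave LMIs whose solutions provide controller gains with exponential stability and a prescribed $\mathcal{L}_2$-gain. All references to \cite{YX} are to the arXiv version.

Two lines of earlier work are relevant. The first regards a held sample as a delayed signal \cite{LFH,LF}. The proof in \cite{YX}, which is the only one we know, belongs to this line and develops the method of Ugrinovskii and Fridman \cite{UF}. It uses a Lyapunov--Krasovskii functional with single and double integrals, a refinement of Jensen's inequality, a reciprocally convex bound, and Wirtinger's inequality on a partition of the time axis. The second line regards the loop as a hybrid system. Carnevale, Teel and Ne\v{s}i\'c \cite{CTN,NTC} weight the sampling error by the solution of a scalar Riccati equation. This device was extended to performance bounds in \cite{HTWN} and to several networks in \cite{DBH}.

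Our main observation is that the time-delay terms in the LMIs of \cite{YX} can be discarded: it suffices to evaluate the LMIs on vectors that describe a constant history. What remains is a dissipation inequality for the quadratic forms $x_i^\top P_ix_i$. Adding the Riccati weight of \cite{CTN,NTC}, which here is a tangent, finishes the proof. None of the four tools of the original proof is needed, and no outside result is invoked.

The argument in \cite{YX} tacitly takes the neighbor relation to be symmetric. Under this assumption, Theorem~\ref{thm:main} proves the result for LMIs with a real parameter $\kappa$, where $\kappa=1$ is the case of \cite{YX}. Lemma~\ref{lem} and the two steps following Theorem~\ref{thm:main} form the whole proof. The rest of the paper clarifies the scope of the result. Proposition~\ref{prop} shows that the LMIs with $\kappa=1$ have no solution, whether or not the relation is symmetric. This settles the nonsymmetric case of the printed statement, and it is our reason for introducing $\kappa$. The proof of Theorem~\ref{thm:main} does not use this infeasibility, and Example~\ref{ex:feas} satisfies its hypotheses with $\kappa=0$. Theorem~\ref{thm:diss} recovers the auxiliary criterion \cite[Theorem 1]{YX} for symmetric relations, and Example~\ref{ex:dir} shows that this criterion fails without symmetry.

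\textbf{Notation}: We write $|v|$ for the Euclidean norm, $|v|_W^2=v^\top Wv$, and $\|\cdot\|$ for the norm of $\mathcal{L}_2[0,\infty)$. Further, $\He\{Y\}=Y+Y^\top$, the symbol $\col$ stacks vectors, and $*$ marks a block determined by symmetry. Relations involving time derivatives hold almost everywhere.

\section{Problem Formulation}
For $i=1,\dots,N$, let $\Nb_i=\{i_1,\dots,i_{d_i}\}$, $d_i\ge1$, be the ordered neighbor set of the subsystem
\begin{equation}\label{plant}
\dot x_i=A_{ii}x_i+\sum_{j\in\Nb_i}A_{ij}x_j+B_iu_i+E_iw_i,\qquad z_i=C_ix_i+F_iw_i,
\end{equation}
where $x_i\in\mathbb{R}^{n_i}$, $u_i\in\mathbb{R}^{m_i}$, $m_i\geq1$, and $w_i\in\mathcal{L}_2[0,\infty)$.

At the instants $t_k=k\Delta$, sub-controller $i$ polls its neighbors one by one in cyclic order. Each $j\in\Nb_i$ is therefore polled with period $\tau_i=d_i\Delta$. Extend this schedule periodically to negative times, and let $s_{ij}(t)\in(t-\tau_i,t]$ be the latest instant at which $i$ has polled $j$. This instant is denoted by $t_{k-v_j^{k,i}+1}$ in \cite{YX}. The controller and the sampling errors are
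\begin{equation}\label{ctrl}
u_i(t)=K_{ii}x_i(t)+\sum_{j\in\Nb_i}K_{ij}x_j(s_{ij}(t)),\qquad e_{ij}(t)=x_j(t)-x_j(s_{ij}(t)).
\end{equation}
Samples with $s_{ij}(t)<0$ are arbitrary initial data. The choice in \cite{YX} corresponds to $e_{ij}(0)=0$. On each $[t_k,t_{k+1})$ the closed loop is a linear differential equation, so its solution exists for all $t\geq0$ and each $x_i$ is locally absolutely continuous.

Let $x,e,z,w$ stack all the $x_i,e_{ij},z_i,w_i$. The design requirements are:
\begin{enumerate}[(i)]
\item Exponential stability: there are $C,\beta>0$ such that $|x(t)|\le C\exp(-\beta t)(|x(0)|+|e(0)|)$ whenever $w=0$;
\item $\mathcal{L}_2$-gain at most $\gamma$: $\|z\|\le\gamma\|w\|$ whenever $x(0)=0$ and $e(0)=0$.
\end{enumerate}

\begin{assumption}\label{as:rank}
Each $B_i$ has full column rank, and $T_i$ is an invertible matrix with $T_iB_i=[\,I\;\;0\,]^\top$.
\end{assumption}

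\begin{assumption}\label{as:sym}
The neighbor relation is symmetric: $j\in\Nb_i$ if and only if $i\in\Nb_j$.
\end{assumption}

Assumption~\ref{as:rank} comes from \cite{YX} and is in force throughout. Assumption~\ref{as:sym} allows $i$ and $j$ to be exchanged in a sum $\sum_i\sum_{j\in\Nb_i}$, as is done in \cite[(12), (22)]{YX}. We state it wherever it is needed.

Only one lemma is required. Its weight is a special case of that in \cite{CTN,NTC}, and its square is the one used in the classical proof of Wirtinger's inequality \cite[Ch.~VII]{HLP}.

\begin{lemma}\label{lem}
Let $0<c<\pi/2$ and $W_j>0$. For $j\in\Nb_i$, put
\[
g_{ij}(t)=c\tan\Big(c-c\,\frac{t-s_{ij}(t)}{\tau_i}\Big),\qquad S_{ij}=\tau_ig_{ij}|e_{ij}|_{W_j}^2 .
\]
Then $S_{ij}$ is locally absolutely continuous, and
\begin{equation}\label{S}
0\le S_{ij}\le\tau_i(c\tan c)|e_{ij}|_{W_j}^2,\qquad
\dot S_{ij}\le\tau_i^2|\dot x_j|_{W_j}^2-c^2|e_{ij}|_{W_j}^2 .
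\end{equation}
\end{lemma}

\begin{IEEEproof}
The bounds on $S_{ij}$ follow from $0\le g_{ij}\le c\tan c$. Just before $i$ polls $j$, the weight $g_{ij}$ tends to zero, and at the poll $e_{ij}$ restarts from zero. Hence $S_{ij}$ has no jumps. Between these polls it is absolutely continuous, with $\dot e_{ij}=\dot x_j$ and $\tau_i\dot g_{ij}=-c^2-g_{ij}^2$. Therefore
\[
\dot S_{ij}=\tau_i^2|\dot x_j|_{W_j}^2-c^2|e_{ij}|_{W_j}^2-|\tau_i\dot x_j-g_{ij}e_{ij}|_{W_j}^2 ,
\]
which gives the last inequality.
\end{IEEEproof}

\section{Distributed Networked Controller Design}
We first recall the matrices needed to state the LMIs of \cite{YX}. For $\xi=\col(a_0,\dots,a_{d_i+1},b_0,\dots,b_{d_i})$ with blocks in $\mathbb{R}^{n_i}$, define $Y_i$ by
\begin{equation}\label{Y}
Y_i\xi=\col\big(a_v-a_{v+1},\;a_v+a_{v+1}-b_v\big)_{v=0}^{d_i}.
\end{equation}
Given $R_i$ and $G_i$, let $\hat R_i=\diag(R_i,3R_i)$. Let $\Psi_i$ have $d_i+1$ diagonal blocks equal to $\hat R_i$ and all other blocks equal to $\frac12\He\{G_i\}$. Put $\bar\Psi_i=\exp(-2\alpha_i\tau_i)Y_i^\top\Psi_iY_i$. Its blocks $\bar\Psi_i^{uv}$, $1\le u,v\le4$, refer to the grouping $(a_0\,|\,a_1,\dots,a_{d_i}\,|\,a_{d_i+1}\,|\,b_0,\dots,b_{d_i})$. Finally, set
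\begin{gather*}
A_i^c=[A_{ii_1}\cdots A_{ii_{d_i}}],\qquad K_i^c=[K_{ii_1}\cdots K_{ii_{d_i}}],\qquad \sigma_i=\sum_{j\in\Nb_i}\tau_j^2,\\
\Omega_i^1=\diag(h_jP_j)_{j\in\Nb_i},\qquad \Omega_i^2=\tfrac{\pi^2}{4}\diag(W_j)_{j\in\Nb_i},\\
L_i=\begin{bmatrix}U_i&0\\L_i^{21}&L_i^{22}\end{bmatrix},\quad
H_i=\begin{bmatrix}U_i&0\\H_i^{21}&H_i^{22}\end{bmatrix},\quad
M_i=\begin{bmatrix}\kappa U_i&0\\M_i^{21}&M_i^{22}\end{bmatrix},\quad
N_i=\begin{bmatrix}\kappa U_i&0\\N_i^{21}&N_i^{22}\end{bmatrix}.
\end{gather*}
Here $U_i$ is $m_i\times m_i$, the matrices $L_i,H_i$ are $n_i\times n_i$, and $M_i,N_i$ have the size of $A_i^c$. The symbols $\bar X_i,\bar Z_i$ denote $X_i,Z_i$ followed by as many zero rows as each occurrence requires.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:sym} hold, and let $\kappa\in\mathbb{R}$, $\Delta,\gamma,\alpha_i>0$ and $0<h_i<2\alpha_i/d_i$. Suppose that $P_i,W_i>0$, $Q_i,R_i\ge0$, $G_i,X_i,Z_i$, and $L_i,H_i,M_i,N_i$ of the above form satisfy, for all $i$,
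\begin{equation}\label{LMI}
\Theta_i=\begin{bmatrix}
\Theta_i^{11}&\Theta_i^{12}&0&0&0&\Theta_i^{16}&\Theta_i^{17}&\Theta_i^{18}\\
{*}&\Theta_i^{22}&-\bar\Psi_i^{12}&-\bar\Psi_i^{13}&-\bar\Psi_i^{14}&\Theta_i^{26}&\Theta_i^{27}&\Theta_i^{28}\\
{*}&*&-\bar\Psi_i^{22}&-\bar\Psi_i^{23}&-\bar\Psi_i^{24}&0&0&0\\
{*}&*&*&\Theta_i^{44}&-\bar\Psi_i^{34}&0&0&0\\
{*}&*&*&*&-\bar\Psi_i^{44}&0&0&0\\
{*}&*&*&*&*&\Theta_i^{66}&\Theta_i^{67}&\Theta_i^{68}\\
{*}&*&*&*&*&*&\Theta_i^{77}&\Theta_i^{78}\\
{*}&*&*&*&*&*&*&\Theta_i^{88}
\end{bmatrix}<0,
\end{equation}
where
\begin{align*}
\Theta_i^{11}&=\tau_i^2R_i+\sigma_iW_i-\He\{L_i^\top T_i\},&
\Theta_i^{12}&=P_i+L_i^\top T_iA_{ii}+\bar X_i-T_i^\top H_i,\\
\Theta_i^{16}&=L_i^\top T_iA_i^c-T_i^\top M_i,&
\Theta_i^{17}&=\bar Z_i-T_i^\top N_i,\\
\Theta_i^{18}&=L_i^\top T_iE_i,&
\Theta_i^{22}&=\He\{\bar X_i+H_i^\top T_iA_{ii}\}-\bar\Psi_i^{11}+2\alpha_iP_i+Q_i+C_i^\top C_i,\\
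\Theta_i^{26}&=H_i^\top T_iA_i^c+A_{ii}^\top T_i^\top M_i+\kappa\bar X_i^\top,&
\Theta_i^{27}&=\bar Z_i+A_{ii}^\top T_i^\top N_i+\kappa\bar X_i^\top,\\
\Theta_i^{28}&=H_i^\top T_iE_i+C_i^\top F_i,&
\Theta_i^{44}&=-\bar\Psi_i^{33}-\exp(-2\alpha_i\tau_i)Q_i,\\
\Theta_i^{66}&=\He\{M_i^\top T_iA_i^c\}-\Omega_i^1-\Omega_i^2,&
\Theta_i^{67}&=\Omega_i^2+\kappa\bar Z_i+(A_i^c)^\top T_i^\top N_i,\\
\Theta_i^{68}&=M_i^\top T_iE_i,&
\Theta_i^{77}&=\kappa\He\{\bar Z_i\}-\Omega_i^2,\\
\Theta_i^{78}&=N_i^\top T_iE_i,&
\Theta_i^{88}&=F_i^\top F_i-\gamma^2I.
\end{align*}
Then each $U_i$ is invertible. With the gains
\begin{equation}\label{gains}
K_{ii}=(U_i^\top)^{-1}X_i,\qquad K_i^c=(U_i^\top)^{-1}Z_i,
\end{equation}
the closed loop \eqref{plant}--\eqref{ctrl} is exponentially stable, and its $\mathcal{L}_2$-gain is strictly smaller than $\gamma$.
\end{theorem}

For $\kappa=1$, conditions \eqref{LMI} and \eqref{gains} are exactly \cite[(29), (30)]{YX}. The further condition $\left[\begin{smallmatrix}\hat R_i&G_i\\G_i^\top&\hat R_i\end{smallmatrix}\right]\ge0$ of \cite[Theorem 2]{YX} is not needed.

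\begin{IEEEproof}
\textbf{Step 1: Evaluation on a constant history.}
From $\Theta_i^{11}<0$ we get $\He\{L_i^\top T_i\}>0$. Thus the block triangular matrix $L_i$ is invertible, and so is $U_i$. By Assumption~\ref{as:rank} and \eqref{gains}, multiplying $T_iB_iK_{ii}$ on the left by $L_i^\top,H_i^\top,M_i^\top,N_i^\top$ gives $\bar X_i,\bar X_i,\kappa\bar X_i,\kappa\bar X_i$, respectively. The same holds with $K_i^c$ and $\bar Z_i$.

Consequently, for any vector $\eta=\col(p,\xi,y,\hat y,w_i)$, with $\xi$ as in \eqref{Y} and $a_0=x_i$, the terms of \eqref{LMI} collect into
\begin{equation}\label{form}
\eta^\top\Theta_i\eta=\Phi_i+2\lambda_i^\top T_ir_i+\tau_i^2|p|_{R_i}^2+|x_i|_{Q_i}^2-\exp(-2\alpha_i\tau_i)|a_{d_i+1}|_{Q_i}^2-\xi^\top\bar\Psi_i\xi,
\end{equation}
where
\begin{align*}
\Phi_i&=2x_i^\top P_ip+2\alpha_i|x_i|_{P_i}^2+\sigma_i|p|_{W_i}^2-|y|_{\Omega_i^1}^2-|y-\hat y|_{\Omega_i^2}^2+|C_ix_i+F_iw_i|^2-\gamma^2|w_i|^2,\\
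\lambda_i&=L_ip+H_ix_i+M_iy+N_i\hat y,\\
r_i&=-p+(A_{ii}+B_iK_{ii})x_i+A_i^cy+B_iK_i^c\hat y+E_iw_i.
\end{align*}
The product $2\lambda_i^\top T_ir_i$ accounts for precisely those terms of \eqref{LMI} that contain $T_i$, $\bar X_i$ or $\bar Z_i$.

Now choose $a_v=x_i$ and $b_v=2x_i$ for every $v$. Then $Y_i\xi=0$, so the last term of \eqref{form} vanishes. The terms in $R_i$ and $Q_i$ have a nonnegative sum. Hence, for this choice,
\begin{equation}\label{key}
\Phi_i+2\lambda_i^\top T_ir_i\le\eta^\top\Theta_i\eta .
\end{equation}

\textbf{Step 2: Summation.}
Along a solution, take $p=\dot x_i(t)$, $y=\col(x_j(t))_{j\in\Nb_i}$ and $\hat y=\col(x_j(s_{ij}(t)))_{j\in\Nb_i}$, so that $r_i=0$. The vectors $w_i$ and $e_{ij}$ are fixed linear functions of $\eta$, and $\Theta_i<0$. Thus there is a constant $0<\delta<\min\{\gamma^2,\pi^2/4\}$, depending only on the matrices, such that
\[
\eta^\top\Theta_i\eta\le-\delta|w_i|^2-2\delta\sum_{j\in\Nb_i}|e_{ij}|_{W_j}^2\qquad\text{for all }i.
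\]
With $c=(\pi^2/4-\delta)^{1/2}$ and $V_i=|x_i|_{P_i}^2$, inequality \eqref{key} gives
\[
\dot V_i+2\alpha_iV_i+\sum_{j\in\Nb_i}\Big[\tau_j^2|\dot x_i|_{W_i}^2-h_jV_j-(c^2-\delta)|e_{ij}|_{W_j}^2\Big]+|z_i|^2\le(\gamma^2-\delta)|w_i|^2 .
\]
Sum over $i$, and use Assumption~\ref{as:sym} to exchange $i$ and $j$ in the first two terms of the bracket. The result is
\[
\sum_i\big[\dot V_i+(2\alpha_i-d_ih_i)V_i\big]+\sum_i\sum_{j\in\Nb_i}\Big[\tau_i^2|\dot x_j|_{W_j}^2-(c^2-\delta)|e_{ij}|_{W_j}^2\Big]+|z|^2\le(\gamma^2-\delta)|w|^2 .
\]
Let $\varepsilon>0$ be the least of the numbers $2\alpha_i-d_ih_i$ and $\delta/(\tau_ic\tan c)$. By Lemma~\ref{lem}, the second bracket is at least $\dot S_{ij}+\varepsilon S_{ij}$. Therefore the locally absolutely continuous function $V=\sum_iV_i+\sum_i\sum_{j\in\Nb_i}S_{ij}$ satisfies
\begin{equation}\label{final}
\dot V+\varepsilon V+|z|^2\le(\gamma^2-\delta)|w|^2 .
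\end{equation}
By \eqref{S}, also $k_1|x|^2\le V\le k_2(|x|^2+|e|^2)$ with constants $k_1,k_2>0$. If $w=0$, then \eqref{final} gives $V(t)\le\exp(-\varepsilon t)V(0)$, which proves (i). For zero initial data $V(0)=0$, and integration of \eqref{final} gives $\|z\|^2\le(\gamma^2-\delta)\|w\|^2$.
\end{IEEEproof}

\begin{remark}
The decay rate comes from the pointwise inequality \eqref{final}. In \cite{YX}, it is inferred from an inequality integrated over $[0,T]$, by way of the estimate \cite[(23)]{YX}. That estimate cannot hold in general, since for $w=0$ and $T\to\infty$ it forces $z=0$. The proof above avoids this step.
\end{remark}

Step 1 does not use Assumption~\ref{as:sym}. In Step 2 we removed the product in \eqref{key} by arranging $r_i=0$. One can instead arrange $\lambda_i=0$, as in the easy half of the projection lemma \cite{GA}. This leads to the following proposition.

\begin{proposition}\label{prop}
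Let $\kappa=1$, and let the nonempty sets $\Nb_i$ be arbitrary. Then no constants and matrices as in Theorem~\ref{thm:main} satisfy \eqref{LMI} for all $i$. In particular, the implication stated in \cite[Theorem 2]{YX} is true without Assumption~\ref{as:sym}.
\end{proposition}

\begin{IEEEproof}
Suppose that a solution exists. Let $q_i$ be the first column of $P_i^{-1}$, and let $\rho_i>0$ be the first entry of $q_i$. Then $P_iq_i$ is the first unit vector and $|q_i|_{P_i}^2=\rho_i$. Choose $i$ minimizing $(1-\alpha_i)\rho_i$, and put $j=i_1$. In \eqref{key}, take
\[
x_i=q_i,\qquad y=\hat y=\col(-q_j,0,\dots,0),\qquad w_i=0,\qquad p=-L_i^{-1}(H_ix_i+M_iy+N_iy).
\]
Then $\lambda_i=0$. The first $m_i$ rows of each of $L_i,H_i,M_i,N_i$ are $[\,U_i\;\;0\,]$, with $U_i$ invertible. Hence the first entries of $p,x_i,y,\hat y$ sum to zero, that is, $x_i^\top P_ip=2\rho_j-\rho_i$. Since $\eta\neq0$ and $h_j<2\alpha_j$, we obtain
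\[
0>\Phi_i\ge(4-h_j)\rho_j-2(1-\alpha_i)\rho_i>2(1-\alpha_j)\rho_j-2(1-\alpha_i)\rho_i\ge0,
\]
a contradiction.
\end{IEEEproof}

\begin{remark}
The obstruction is the use of the same block $U_i$ in all four multipliers, so a design needs $\kappa\ne1$. Scalar factors on such multipliers are standard. They appear in \cite[Theorem 3]{UF}, and the example in \cite{UF} sets the factor for the neighbors' samples to zero. By Proposition~\ref{prop}, the values in \cite[Section IV]{YX} cannot come from exact solutions of the LMIs as printed. We have not repeated those computations and make no claim about the controllers listed there.
\end{remark}

The design theorem is derived in \cite{YX} from a criterion for general Lyapunov functionals \cite[Theorem 1]{YX}. We did not need this criterion, but it also follows from Lemma~\ref{lem}. The statement below spells out the meaning of a Lyapunov functional. The end of the proof is a finite-dimensional instance of Datko's principle \cite{Datko}.

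\begin{theorem}\label{thm:diss}
Let Assumption~\ref{as:sym} hold, fix the gains, and let $W_i>0$ and $0<h_i<2\alpha_i/d_i$. Suppose that along every solution there are locally absolutely continuous $V_i\ge0$ with
\begin{equation}\label{diss}
\dot V_i+2\alpha_iV_i+\sum_{j\in\Nb_i}\Big[\tau_j^2|\dot x_i|_{W_i}^2-h_jV_j-\tfrac{\pi^2}{4}|e_{ij}|_{W_j}^2\Big]+|z_i|^2\le\gamma^2|w_i|^2 .
\end{equation}
Suppose also that $V_s=\sum_iV_i$ satisfies $V_s\ge k_1|x|^2$ for some $k_1>0$, and that $V_s(0)=0$ for zero initial data. Then (i) and (ii) hold.
\end{theorem}

\begin{IEEEproof}
Put $D_{ij}=\tau_i^2|\dot x_j|_{W_j}^2-\frac{\pi^2}{4}|e_{ij}|_{W_j}^2$ and $\varepsilon_0=\min_i(2\alpha_i-d_ih_i)$. Summation as in Step 2 gives
\begin{equation}\label{sum}
\dot V_s+\varepsilon_0V_s+\sum_i\sum_{j\in\Nb_i}D_{ij}+|z|^2\le\gamma^2|w|^2 .
\end{equation}
If $e_{ij}(s)=0$, then integrating the last inequality of \eqref{S} and letting $c\uparrow\pi/2$ shows that $\int_s^tD_{ij}\ge0$ for $t\ge s$. For zero initial data take $s=0$, and integrate \eqref{sum} to get (ii). For other initial data take $s$ to be the first poll of $j$ by $i$. Then $\int_0^tD_{ij}$ is bounded below in $t$, so \eqref{sum} gives $x\in\mathcal{L}_2$ when $w=0$.

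The unforced loop is linear in the finite-dimensional state $(x,e)$ and has period $\bar\tau=\Delta d_1\cdots d_N$. Suppose that its transition matrix over one period has an eigenvalue $\mu$ with $|\mu|\ge1$. Then some complex solution with nonzero initial data satisfies $(x,e)(t+\bar\tau)=\mu\,(x,e)(t)$. Its real and imaginary parts are solutions, so $x\in\mathcal{L}_2$, which forces $x=0$ on $[0,\infty)$. Every sample is renewed during $(0,\bar\tau]$, so $e(\bar\tau)=0$ and hence $e(0)=0$. This is a contradiction. The spectral radius is therefore less than one, and (i) follows.
\end{IEEEproof}

If the hypotheses are imposed only on solutions with $e(0)=0$, the conclusions hold for those solutions. Indeed, the last paragraph applies on the invariant subspace of initial data for which $x\in\mathcal{L}_2$.

\section{Numerical Examples}
Both examples can be checked by hand.

\begin{example}\label{ex:feas}
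This example shows that the hypotheses of Theorem~\ref{thm:main} can be met. Take two scalar subsystems with $\Nb_1=\{2\}$, $\Nb_2=\{1\}$, $A_{ii}=A_{ij}=B_i=C_i=E_i=T_i=1$ and $F_i=0$. The open loop has the eigenvalue $2$. Choose
\begin{gather*}
\kappa=0,\quad\Delta=\tfrac12,\quad\gamma=3,\quad\alpha_i=h_i=\tfrac1{20},\\
P_i=2,\quad W_i=4,\quad R_i=U_i=1,\quad Q_i=0,\quad G_i=0,\quad X_i=-2,\quad Z_i=-1 .
\end{gather*}
Writing $\tilde y=y-\hat y$, identity \eqref{form} becomes
\begin{align*}
\eta^\top\Theta_i\eta&=-\tfrac34p^2-\tfrac45x_i^2+2(p+x_i)(\tilde y+w_i)-\pi^2\tilde y^2-9w_i^2-\tfrac1{10}y^2-\xi^\top\bar\Psi_i\xi\\
&\le-\tfrac14p^2-\tfrac3{10}x_i^2-(\pi^2-8)\tilde y^2-w_i^2-\tfrac1{10}y^2-\xi^\top\bar\Psi_i\xi,
\end{align*}
because $2(p+x_i)(\tilde y+w_i)\le\frac12(p^2+x_i^2)+8(\tilde y^2+w_i^2)$. As $\Psi_i=\diag(1,3,1,3)$, the last line is negative unless $p=x_i=y=\hat y=w_i=0$ and $Y_i\xi=0$. In that case \eqref{Y} gives $\xi=0$. Thus $\Theta_i<0$, and the gains $K_{ii}=-2$, $K_{ij}=-1$ achieve exponential stability with $\mathcal{L}_2$-gain less than $3$.
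\end{example}

\begin{example}\label{ex:dir}
This example shows that Assumption~\ref{as:sym} cannot be deleted from Theorem~\ref{thm:diss}, or from Theorem~\ref{thm:main} with $\kappa=0$. Use the data of Example~\ref{ex:feas} for $N$ subsystems, with $\Nb_1=\{2\}$ and $\Nb_i=\{1\}$ for $i\ge2$. The matrices $\Theta_i$ are unchanged, so \eqref{LMI} holds. By \eqref{key}, so does \eqref{diss} with $V_i=2x_i^2$. The closed loop is $\dot x_i=-x_i+e_{ii_1}+w_i$.

Take zero initial data, a fixed $w_1\ne0$, and $w_i=0$ for $i\geq2$. Then $x_2=\dots=x_N$, and this function does not depend on $N$. If it were zero, then $e_{21}=0$, so the continuous function $x_1$ would be piecewise constant and hence zero. This would force $w_1=0$. Therefore $\|z\|^2\ge(N-1)\|x_2\|^2>9\|w\|^2$ for large $N$. For directed networks, the conditions in \cite{UF} use out-neighbors and out-degrees instead.
\end{example}

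\section{Conclusions}
For symmetric neighbor relations, the design theorem of \cite{YX} follows by evaluating its LMIs on a constant history and adding one weighted square of the sampling error for each link. The proof allows arbitrary initial samples and any value of $\kappa$. For the printed value $\kappa=1$, the same evaluation shows that the LMIs are infeasible on every network, which also settles the nonsymmetric case. For $\kappa=0$ they can be feasible. The best choice of $\kappa$ for a given plant is left open.

\end{document}
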